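# On-Line Parametric Nonlinear Least Square Optimization Without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown nonlinear system depends on an $n$-dimensional input, which is to be optimized, and on a parameter vector, which is observed but not controlled. One evaluation, with bounded noise, is made per iteration. Gorinevsky's convergence theorem for this problem requires persistent excitation and an accurate initial model. This paper gives a randomized algorithm that needs neither. Suppose that the optimum is nondegenerate, that bounds on the system and a rough nominal input are known, and that the optimal input and optimal value are approximated by series in $N$ known functions. Let $\varepsilon$ exceed a floor set by the noise and the approximation errors; this floor contains no factor depending on $N$. For fixed conditioning and scale and polynomially bounded weights, the expected number of inputs that miss the optimum by more than $\varepsilon$ is $O(n^2N\log(nN/\varepsilon))$, for every parameter sequence. For $n\ge3$, we prove a worst-case lower bound $\Omega(n^2N\log(1/\varepsilon))$ in the same class. For smooth systems on compact sets with a unique nondegenerate interior optimum, the nominal input can be dispensed with at an additive cost independent of $\varepsilon$ and $N$. Convergence to the $\varepsilon$-neighborhood is then global.**

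***Index Terms*—Bandit feedback, convergence, deadzone, iteration complexity, learning control, parametric nonlinear least squares, persistent excitation.**

## I. Introduction

A learning controller usually has to improve while executing tasks that somebody else selects. A model of this situation is a mapping and a performance index

$$Y=f(U,p),\qquad J(U,p)=\|f(U,p)\|^2+\rho\|U\|^2, \tag{1}$$

with input $U\in\mathbb R^n$, output $Y\in\mathbb R^m$, parameter vector $p\in\mathcal P$, and $\rho\ge0$. We write $U_*(p)$ for the optimal input, and $Y_*(p)$, $J_*(p)$ for the corresponding output and value.

*On-Line Parametric Nonlinear Least Square (NLS) Problem:* The mapping $f$ is unknown. At iteration $k$, the algorithm receives $p^{(k)}$, applies one input $U^{(k)}$, and observes

$$Y^{(k)}=f(U^{(k)},p^{(k)})+\zeta^{(k)},\qquad \|\zeta^{(k)}\|\le\zeta_0. \tag{2}$$

The aim is to keep small the total number of *failures*

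$$\mathcal M_\varepsilon=\#\{k\ge1:\ \|U^{(k)}-U_*(p^{(k)})\|>\varepsilon\}.$$

The on-line problem was introduced by Gorinevsky [1], who extended the Levenberg–Marquardt method to it. His method expands $U_*(p)$, and the linearization of $f$ at the optimum, in $N$ shape functions. His main result [1, Theorem 2] states convergence into a deadzone under two restrictions. First, two regressor sequences must be persistently exciting (PE), although the algorithm does not control $p^{(k)}$. Second, the initial errors of both the input and the model must be of the order of the square root of the deadzone. No explicit iteration count is obtained.

This paper improves that theorem, with a different algorithm, in three ways.

1. Given a nondegenerate optimum, a rough nominal input, and approximations of $U_*$ and $J_*$, Theorem 1 bounds $\mathbb E\mathcal M_\varepsilon$ for *every* parameter sequence, including one that reacts to the algorithm. For series in $N$ functions, the bound is of order $n^2N$ times a logarithm. It holds down to a floor that is not amplified by $N$.
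2. Theorem 2 uses only the expansions assumed in [1] and removes the initial conditions as well. It applies to smooth systems on compact sets with a unique nondegenerate interior optimum.
3. Theorem 3 shows that the order $n^2N\log(1/\varepsilon)$ cannot be improved in the class of Theorem 1, even under PE. It also shows that randomization and a model of $J_*$ are needed for such a bound.

The closest later work concerns bandit optimization, where $p$ is called a context. Akhavan *et al.* [2] treat arbitrary contexts under Hölder continuity and obtain regret growing as a power of the horizon $T$. For adversarial convex losses in dimension $d$, Bakhtiari *et al.* [3] obtain regret $\tilde O(d^{3/2}\sqrt T)$. Such bounds cover broader settings but do not make the number of failures finite. Zhan *et al.* [4] obtain polylogarithmic regret for one fixed convex function with quadratic growth and vanishing noise. Eldowa and Gaillard [5] study nonconvex contextual problems with two evaluations per context. Paes Leme *et al.* [6] prove failure bounds logarithmic in $1/\varepsilon$ when the target is scalar and the sign of the error is observed. In (2), neither the direction of the error nor a second evaluation at the same $p$ is available. We are not aware of an earlier logarithmic failure bound for this problem.

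In general linear bandits, approximation errors can be amplified by about the square root of the number of features [7]. Randomization is known to avoid this when there are few actions [8]. Theorem 1 avoids it for continuous inputs, with finitely many failures.

Several ingredients below are borrowed. The spherical gradient estimate is that of [9]. Quadratic and log-determinant potentials are standard for on-line Newton methods [10], [11]. A linear policy with a learned baseline and an adaptive search radius appears in contextual evolution strategies [12]. Our baseline update is a multiplicative-weights median rule related to [6] and [13]. The factor $n^2$ is familiar from optimization with additive noise [14]. The main new step is to couple the baseline and the search radius so that errors in each are paid for by progress in the other.

Section II studies one evaluation at a fixed parameter. Section III describes the algorithm, and Section IV proves its convergence. Section V treats global convergence, and Section VI gives the lower bounds.

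## II. A Single Evaluation in the Presence of Noise

In this section $p$ is fixed and omitted. Derivatives are taken with respect to $U$.

### A. Nondegeneracy of the Optimum

Write $d=\|U-U_*\|$. We assume that $f$ is continuously differentiable for $d\le3R$ and satisfies there

$$\nabla J(U)^T(U-U_*)\ge\alpha d^2,\qquad \|\nabla J(U)\|\le Ld,\qquad \|f(U)\|\le\bar y+\sqrt L\,d, \tag{3}$$

where $\alpha>0$. Put $\kappa=L/\alpha\ge1$. Integration along a segment gives $0\le J-J_*\le Ld^2/2$.

For twice continuously differentiable $f$, conditions (3) hold near any minimizer with a positive definite Hessian, with $\bar y=\|Y_*\|$. They require neither convexity nor a small residual.

### B. Descent Estimate

Let $u$ be a point with $\|u-U_*\|\le\delta_U$, and put

$$\eta_0=\delta_U+\bigl(\zeta_0+\sqrt{\bar y\zeta_0}\bigr)/\sqrt L. \tag{4}$$

A *probe* with center $v$, scale $s>0$, and baseline $b\in\mathbb R$ is the following experiment. Draw $x$ uniformly from the unit sphere, apply $U=v+ax$ with $a=s/(64\kappa)$, observe $Y$, and compute

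$$\hat J=\|Y\|^2+\rho\|U\|^2,\qquad z=\hat J-b,\qquad \tau=256Ls^2,\qquad \chi=\operatorname{sat}(z/\tau). \tag{5}$$

Here sat denotes clipping to $[-1,1]$. We call the event $|z|>\tau$ an *alarm*. The noise may depend on $x$.

*Lemma 1—Descent or Alarm:* Suppose that $s\ge2^{12}\kappa^2\sqrt n\,\eta_0$ and $\|v-U_*\|+a\le3R$. Let $q$ be the probability of an alarm, and let

$$t=\|v-u\|/s,\qquad y=x^T(v-u)/s.$$

Then, for every $b$,

$$|\hat J-J_*|\le Ls^2(2t^2+1/2), \tag{6}$$

$$\mathbb E[\chi y]\ge\frac1{2^{14}n\kappa^2}\left[\frac{t^2}2-\frac1{32}-2^{16}\kappa^4q\,(t^2+1)\right]. \tag{7}$$

The proof is in the Appendix. The lemma makes no assumption on the accuracy of $b$.

## III. Algorithm for Parametric NLS Minimization

### A. Approximation of the Optimal Input and Value

Let $\Phi(p)=[h_1(p)\ \cdots\ h_N(p)]^T$ be a vector of known shape functions, scaled so that $0<\|\Phi(p)\|\le1$. As in [1], we approximate $U_*(p)$ by $K\Phi(p)$, with $K\in\mathbb R^{n\times N}$.

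We do not estimate the Jacobian of $f$. Instead, we use a family of scalar functions $B_w(p)$ as candidates for $J_*(p)$, and a probability measure $\pi$ on the index $w$. All functions are assumed measurable. For a resolution $r_0$ fixed below, define

$$\mathcal G=\Bigl\{w:\ \sup_p|B_w(p)-J_*(p)|\le Lr_0^2/2\Bigr\},\qquad H=-\log\pi(\mathcal G). \tag{8}$$

If $J_*$ is known, we can take $H=0$. More generally, let $\pi$ be uniform on a convex body of diameter $M'$ in $\mathbb R^D$, and let $B_w(p)$ be $\Lambda$-Lipschitz in $w$. If some $w_*$ in the body approximates $J_*$ uniformly within $Lr_0^2/4$, then

$$H\le D\log\bigl(1+4\Lambda M'/(Lr_0^2)\bigr). \tag{9}$$

Indeed, shrinking the body toward $w_*$ by the factor inside the logarithm produces a subset of $\mathcal G$. For the series $B_w(p)=w^T\Phi(p)$, we have $D=N$ and $\Lambda=1$.

### B. Update of the Weights

Along with $K$, we keep a positive definite $N\times N$ matrix $P$. For the current $\Phi=\Phi(p)$, these define a center and a radius:

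$$v=K\Phi,\qquad r^2=\Phi^TP\Phi.$$

Any desired new center $v'$ and radius $r'>0$ are installed by

$$K'=K+\frac{(v'-v)\Phi^TP}{r^2},\qquad P'=P+\frac{r'^2-r^2}{r^4}P\Phi\Phi^TP. \tag{10}$$

*Lemma 2—Reduction to One Parameter Value:* Fix a matrix $K_*$, put $u=K_*\Phi$, and let

$$V=\operatorname{tr}\bigl[(K-K_*)P^{-1}(K-K_*)^T\bigr]+\log\det P.$$

Then $P'$ is positive definite, and

$$P'^{-1}=P^{-1}+(r'^{-2}-r^{-2})\Phi\Phi^T, \tag{11}$$

$$V'-V=\frac{\|v'-u\|^2}{r'^2}-\frac{\|v-u\|^2}{r^2}+\log\frac{r'^2}{r^2}. \tag{12}$$

*Proof:* The matrix $P^{-1/2}P'P^{-1/2}$ has one eigenvalue $r'^2/r^2$, and its other eigenvalues equal one. This gives positivity and the logarithmic term. Multiplication verifies (11).

Let $Q=(K-K_*)(I-\Phi\Phi^TP/r^2)$, so that $Q\Phi=0$ and

$$K'-K_*=Q+(v'-u)\Phi^TP/r^2.$$

By (11), $P'^{-1}P\Phi=(r^2/r'^2)\Phi$. The cross terms therefore vanish, and the trace term of $V'$ equals $\operatorname{tr}(QP^{-1}Q^T)+\|v'-u\|^2/r'^2$. The same formula holds without primes. Subtraction gives (12). □

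The right side of (12) does not involve $N$ or earlier regressors. This is why no excitation condition will be needed.

### C. Basic Algorithm

At each iteration the algorithm receives, together with $p$, a nominal input $U_0$. Given the accuracy $\varepsilon$ and a weight bound $M>0$, set

$$r_0=\frac{\varepsilon}{2^{17}\kappa^2\sqrt n},\qquad \mu=\frac{2^{-18}}{n\kappa^2},\qquad \lambda=\frac{2^{-33}}{n^2\kappa^4},\qquad \theta=\frac{2^{-12}}{n^2}. \tag{13}$$

Start with $K^{(1)}=0$, $P^{(1)}=(M^2/N)I$, and $\pi^{(1)}=\pi$. At iteration $k$, compute $v$ and $r$, make one of the following steps, and then apply (10).

*Recentering step.* If $r>2R$ or $\|v-U_0\|>2R$, apply $U_0$ and set

$$\frac1{r'^2}=\frac1{r^2}+\frac1{4R^2},\qquad v'=r'^2\left(\frac v{r^2}+\frac{U_0}{4R^2}\right). \tag{14}$$

*Probing step.* Otherwise, choose $b$ so that each of the sets $\{w:B_w(p)\le b\}$ and $\{w:B_w(p)\ge b\}$ has $\pi^{(k)}$-measure at least $1/3$. A median will do. Make a probe with center $v$, scale $s=\max(r,r_0)$, and baseline $b$. Let $A$ be the indicator of an alarm, and $g$ the indicator of $r\ge r_0$. Set

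$$v'=v-g\mu r\chi x,\qquad r'^{-2}=(1+g\lambda-\theta A)\,r^{-2}. \tag{15}$$

The measure changes only after an alarm, according to

$$d\pi^{(k+1)}(w)\ \propto\ \exp\bigl(-|B_w(p)-\hat J|/|z|\bigr)\,d\pi^{(k)}(w). \tag{16}$$

An alarm may mean that the baseline is wrong, or that the radius understates the input error. The algorithm cannot tell which, so it corrects the baseline and also enlarges the radius. The switch $g$ provides a deadzone.

## IV. Convergence of the Algorithm

### A. Convergence Result

We make the following assumptions.

- B1) Conditions (3) hold for all $p\in\mathcal P$, with common constants $\alpha,L,R,\bar y$.
- B2) There is a matrix $K_*$ with $\|K_*\|_F\le M$ and $\|K_*\Phi(p)-U_*(p)\|\le\delta_U$ for all $p$.
- B3) The quantity $H$ in (8) is finite.
- B4) The observations satisfy (2), and each nominal input satisfies $\|U_0-U_*(p)\|\le R/2$.

The parameter vector and the nominal input may depend on the entire past. The noise may also depend on the current input.

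*Theorem 1—Convergence for an Arbitrary Parameter Sequence:* Assume B1)–B4), and let

$$2^{29}\kappa^4n\,\eta_0\le\varepsilon\le R,\qquad \varepsilon>0. \tag{17}$$

Then every input applied by the algorithm of Section III is within $3R$ of the optimum, and

$$\mathbb E\mathcal M_\varepsilon\le2^{35}\kappa^4\left[n^2N\left(1+\log\Bigl(1+\frac{4M^2}{Nr_0^2}\Bigr)\right)+H\right]. \tag{18}$$

With probability one, after finitely many iterations the weights stay equal to a matrix $K^\infty$ and no further failure occurs.

If, in addition, $\sum_{j=k+1}^{k+l}\Phi(p^{(j)})\Phi(p^{(j)})^T\succeq\beta I$ for some $l$, some $\beta>0$, and infinitely many $k$, then $\|K^\infty-K_*\|_F\le(\varepsilon/2)\sqrt{l/\beta}$.

*Remark 1:* Suppose that $J_*$ is approximated within $Lr_0^2/4$ by a series in the same $N$ functions. By (9), the bound (18) is then $O(n^2N\log(nN/\varepsilon))$ for fixed $\alpha,L,R$ and polynomially bounded weights. PE is used only to identify the weights.

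*Remark 2:* For zero residual, the floor (17) is linear in $\delta_U$ and $\zeta_0$. For nonzero residual it contains $\sqrt{\zeta_0}$, and Theorem 3 shows that this cannot be avoided in general. The bound (59) of [1] is linear in $\zeta_0$, but it also contains the amplitude of the self-excitation.

*Remark 3:* The update (10) costs $O(N^2+nN)$ operations. If $J_*$ is unknown, one must also find $b$. For a linear value model with $\pi$ uniform on a convex body, the measures (16) are log-concave. A valid $b$ can then be found with high probability by polynomial-time sampling [15]. For other value models, we claim only the bound on the number of failures.

### B. Proof of Theorem 1

With $V$ as in Lemma 2, we use the Lyapunov function

$$W=V-\log\det P^{(1)}+20\theta\,\Omega,\qquad \Omega=-\log\pi^{(k)}(\mathcal G)\ge0.$$

Initially, $W\le N+20\theta H$. In Steps 1–4, expectations are conditional on the past and on the current $p$ and $U_0$. We write $\Delta$ for a one-step increment.

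Put $u=K_*\Phi$. By B2), B4), and (17), $\|u-U_0\|\le R$. In a probing step, $s\le2R$, so

$$\|v-U_*\|+a\le2R+R/2+R/32<3R.$$

Also $s\ge r_0\ge2^{12}\kappa^2\sqrt n\,\eta_0$. Thus the inputs stay in the stated region, and Lemma 1 applies to every probe.

*Step 1: Recentering.* Substituting (14) into (12) and completing the square gives

$$\Delta W=\frac{\|u-U_0\|^2}{4R^2}-\frac{\|v-U_0\|^2}{r^2+4R^2}-\log\Bigl(1+\frac{r^2}{4R^2}\Bigr).$$

The first term is at most $1/4$. If $r>2R$, the logarithm exceeds $1/2$. Otherwise $\|v-U_0\|>2R$, and the second fraction exceeds $1/2$. Hence

$$\Delta W\le-1/4. \tag{19}$$

*Step 2: The baseline.* Suppose that an alarm occurs. At least one third of the mass has $B_w(p)$ at $b$ or on the side of $b$ opposite to $\hat J$. For these $w$, the factor in (16) is at most $e^{-1}$. The normalizing constant is therefore at most

$$1-(1-e^{-1})/3\le e^{-1/5}.$$

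For $w\in\mathcal G$, (6) and (8) give $|B_w(p)-\hat J|/|z|\le(2t^2+1)/256$. Consequently, in every probing step,

$$20\theta\,\Delta\Omega\le20\theta A\Bigl(\frac{2t^2+1}{256}-\frac15\Bigr)\le\theta A\Bigl(\frac{t^2}4-\frac72\Bigr). \tag{20}$$

*Step 3: Probing with $g=1$.* Here $s=r$. Put

$$X=\|v'-u\|^2/r^2=t^2-2\mu\chi y+\mu^2\chi^2.$$

Then $t^2/2-\mu^2\le X\le2t^2+2\mu^2$. The constants (13) satisfy

$$\frac{2\mu}{2^{14}n\kappa^2}=4\lambda,\qquad \mu^2=\frac\lambda8,\qquad 2^{18}\kappa^4\lambda=\frac\theta8.$$

Hence (7) yields

$$\mathbb EX-t^2\le-2\lambda t^2+\lambda/4+\theta q(t^2+1)/8. \tag{21}$$

We have $-\log(1+\lambda-\theta A)\le-\lambda+\lambda^2/2+4\theta A/3$. By (12) and the two bounds on $X$,

$$\begin{aligned}\Delta V&=(1+\lambda-\theta A)X-t^2-\log(1+\lambda-\theta A)\\&\le X-t^2+2\lambda t^2-3\lambda/4+\theta A(2-t^2/2).\end{aligned}$$

Adding (20), taking expectations, and using (21), we obtain

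$$\mathbb E\Delta W\le-\frac\lambda2-\theta q\,\frac{t^2+11}8\le-\frac\lambda2. \tag{22}$$

*Step 4: Probing with $g=0$.* Here $r<s=r_0$ and $v'=v$. By (12), $\Delta V\le\theta A(2-t^2)$. Together with (20), this gives

$$\mathbb E\Delta W\le-\theta q\le0. \tag{23}$$

Suppose also that $\|v-u\|>\varepsilon/2$, that is, $t>2^{16}\kappa^2\sqrt n$. Since $\mathbb E[\chi y]\le(\mathbb Ey^2)^{1/2}=t/\sqrt n$, inequality (7) implies

$$t^2/2-1/32-2^{16}\kappa^4q(t^2+1)\le2^{14}\kappa^2\sqrt n\,t\le t^2/4.$$

As $t^2/4-1/32\ge(t^2+1)/8$, we get $q\ge2^{-19}\kappa^{-4}$. In this case (23) improves to

$$\mathbb E\Delta W\le-4\lambda. \tag{24}$$

*Step 5: Summation.* Call an iteration *quiet* if it is a probing step with $g=0$ and $\|v-u\|\le\varepsilon/2$. A quiet iteration leaves $K$ unchanged. It is not a failure, since its input error is at most $\varepsilon/2+a+\delta_U\le\varepsilon$.

Set $c_k=0$ for quiet iterations, $c_k=1/2$ for recentering steps, and $c_k=\lambda$ otherwise. By (19) and (22)–(24), the conditional mean of $\Delta W$ is at most $-c_k/2$.

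Let $S_T=\sum_{k\le T}c_k$. By (11), iteration $k$ increases $\operatorname{tr}P^{-1}$ by at most $c_k/r_0^2$. Apply the arithmetic-geometric mean inequality to the eigenvalues of $P^{-1}$. With $C_*=M^2/(Nr_0^2)$, we get

$$W^{(T+1)}\ge-N\log(1+C_*S_T/N)\ge-N\log(1+4C_*)-S_T/4. \tag{25}$$

The last step uses $1+C_*\xi\le(1+4C_*)(1+\xi/4)$ for $\xi\ge0$.

Since $S_T\le T$, each $W^{(T+1)}$ has a deterministic lower bound, and the drift inequalities can be summed:

$$\mathbb EW^{(T+1)}\le N+20\theta H-\mathbb ES_T/2.$$

Comparison with (25) gives

$$\mathbb ES_T\le4\bigl[N+N\log(1+4C_*)+20\theta H\bigr].$$

At most $S_T/\lambda$ of the first $T$ iterations are not quiet. Letting $T\to\infty$ proves (18), and shows that almost surely all but finitely many iterations are quiet.

From then on, $K=K^\infty$ and $\|(K^\infty-K_*)\Phi(p^{(j)})\|\le\varepsilon/2$. Summing the squares over an exciting window gives $\beta\|K^\infty-K_*\|_F^2\le l\varepsilon^2/4$. □

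## V. Global Convergence

We now return to the approximation assumption of [1]. Let $G_*(p)$ be the Jacobian of $f$ at the optimum, and let $Z_*=Y_*-G_*U_*$. The assumption is that, for all $p$,

$$\|U_*-K_*\Phi\|\le\delta_U,\qquad \Bigl\|Z_*-\sum_jZ_{*j}h_j\Bigr\|\le\delta_Z,\qquad \Bigl\|G_*-\sum_jG_{*j}h_j\Bigr\|\le\delta_G. \tag{26}$$

Let $M$ bound the Euclidean norm of each of the three weight arrays. The Hessian condition in the next theorem is the nonsingularity condition used in [1, Sec. III-A] to justify these expansions.

*Theorem 2—Convergence Without Initial Conditions:* Let the input set $\mathcal U$ and the parameter set $\mathcal P$ be compact, and let $f$ be twice continuously differentiable near $\mathcal U\times\mathcal P$. Suppose that each $J(\cdot,p)$ has a unique minimizer over $\mathcal U$, which is interior and has a positive definite Hessian. Assume (2) and (26), and put

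$$\eta=\zeta_0+\delta_Z+\delta_G,\qquad \bar y=\max_p\|Y_*(p)\|.$$

There are positive constants $\kappa,\varepsilon_0,C_0,C_1$, depending only on $f,\rho,\mathcal U,\mathcal P$, and an absolute constant $c$ with the following property. If $\varepsilon>0$ and

$$C_1\bigl(\delta_U+\eta+\sqrt{\bar y\eta}\bigr)\le\varepsilon\le\varepsilon_0, \tag{27}$$

then an algorithm that uses only a priori bounds on the system, and no nominal input, achieves

$$\mathbb E\mathcal M_\varepsilon\le C_0+c\,\kappa^4\,n(n+m)N\log\frac{1+M}\varepsilon$$

for every parameter sequence. The almost sure conclusions of Theorem 1 also hold.

*Proof:* We verify B1)–B4). Assumption B2) is part of (26).

*Assumption B1).* Compactness and uniqueness imply that $U_*$ is continuous. Hence there are $R,\alpha,L>0$ such that every ball of radius $3R$ about $U_*(p)$ lies in $\mathcal U$, and on these balls

$$\alpha I\preceq\nabla^2J\preceq LI,\qquad \|\partial f/\partial U\|^2\le L.$$

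This gives (3), with $\kappa=L/\alpha$. For large $C_1$ and $\varepsilon_0\le R$, (27) implies (17).

*Assumption B3).* Let $w=(K,(Z_j),(G_j))$ be uniform on the product of three balls of radius $M$, and put

$$B_w(p)=\Bigl\|\sum_jh_j(p)\bigl(Z_j+G_jK\Phi(p)\bigr)\Bigr\|^2+\rho\|K\Phi(p)\|^2.$$

At the weights $w_*$ of (26), write $K_*\Phi=U_*+e$, where $\|e\|\le\delta_U$. The vector in the first norm is $Y_*+G_*e+e'$, with $\|e'\|\le\delta_Z+\delta_G\|U_*+e\|$. The optimality condition $G_*^TY_*+\rho U_*=0$ gives

$$B_{w_*}-J_*=\|G_*e+e'\|^2+\rho\|e\|^2+2Y_*^Te'.$$

In absolute value, this is at most a system-dependent constant times $\delta_U^2+\eta^2+\bar y\eta$. For large $C_1$, it is therefore at most $Lr_0^2/4$.

Now (9) applies with $D=N(n+m+nm)\le3Nnm$, diameter at most $4M$, and $\Lambda=O((1+\rho)(1+M)^3)$. For small $\varepsilon_0$, the logarithmic factors in (9) and (18) are at most an absolute multiple of $\log((1+M)/\varepsilon)$.

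*Assumption B4).* By compactness, there is $\delta>0$ such that $J(U,p)-J_*(p)\le\delta$ implies $\|U-U_*(p)\|\le R/2$. Partition $\mathcal P$ into finitely many cells so that, for every $U$, the function $J(U,\cdot)$ varies by at most $\delta/5$ in each cell. Choose a finite grid in $\mathcal U$ that, for every $p$, contains a point with $J-J_*\le\delta/5$. Reduce $\varepsilon_0$ so that (27) forces the measurement error of $J$ to be at most $\delta/5$ on $\mathcal U$.

On the first visits to a cell, apply the grid points in turn, leaving $K$, $P$, and $\pi^{(k)}$ unchanged. When the grid is exhausted, take the point with the smallest measured value as $U_0$ for this cell. Each measured value is within $2\delta/5$ of $J(U,p)$ for every $p$ in the cell. Hence $J(U_0,p)-J_*(p)\le\delta$ throughout the cell, and B4) holds.

Pass all later visits to the algorithm of Section III. The search iterations do not change $W$, so the proof of Theorem 1 applies to the remaining ones. The number of search iterations is at most $C_0$, the number of cells times the number of grid points. □

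The constant $C_0$ can be exponential in the dimensions of $U$ and $p$. It is paid once and does not depend on $\varepsilon$ or on the shape functions.

## VI. Lower Bounds

### A. A Family of Systems

Let $n\ge3$, $m=1$, $0\le\rho\le1$, and $\mathcal U=\{\|U\|\le7\}$. Let $\mathcal P$ be a union of $N$ disjoint closed intervals, and let $h_j$ be the indicator of the $j$th interval. Fix a sequence of distinct parameters that visits the intervals cyclically. Its regressors $\Phi(p^{(k)})$ are PE.

Call a smooth system on $\mathcal U\times\mathcal P$ *admissible* if it satisfies B1), B2), and B4) with

$$\alpha=1,\quad L=3,\quad \bar y=8,\quad R=2,\quad M=\sqrt N,\quad \delta_U=0,\quad U_0=0.$$

*Theorem 3—Limits of On-Line Parametric Optimization:* Let $0<\varepsilon\le1/200$. In each case below, every algorithm of the stated kind satisfies the stated bound on some admissible system.

- a) If $\zeta_0=0$ and $J_*$ is known, a randomized algorithm has $\mathbb E\mathcal M_\varepsilon\ge n^2N\log(1/\varepsilon)/5000$.
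- b) If $\zeta_0=0$ and $J_*$ is known, a deterministic algorithm has $\mathcal M_\varepsilon\ge N(e^{n/18}/2-1)$.
- c) If $\zeta_0=0$ and no model of $J_*$ is assumed, a randomized algorithm has $\mathbb E\mathcal M_\varepsilon\ge10^{-6}n^2N/\varepsilon^2$.
- d) If $5\varepsilon^2\le\zeta_0\le1$, a randomized algorithm has $\mathbb E\mathcal M_\varepsilon=\infty$ for a suitable noise, even if $J_*$ is known.

In case a), Theorem 1 gives $O(n^2N\log(n/\varepsilon))$. The two bounds agree up to an absolute constant when $\varepsilon\le\min(1/200,1/n)$.

### B. Proof of Theorem 3

We specify a system by its index $J$, with $f=(J-\rho\|U\|^2)^{1/2}$. For a) and b), take on the $j$th interval

$$J(U,p)=50+\omega(p)\|U-u_j\|^2,\qquad \|u_j\|\le1,\qquad 1/2\le\omega\le3/2, \tag{28}$$

with $\omega$ smooth. These systems are admissible, and their expansions (26) are exact. The values of $\omega$ at finitely many points can be prescribed freely in the stated range, since B1)–B4) place no bound on derivatives in $p$.

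*Part a).* For $\ell>0$, let $\psi_\ell(\xi)=\ell^{-1/2}\cos(\pi\xi/(2\ell))$ on $[-\ell,\ell]$, and zero elsewhere. Then

$$\int\psi_\ell^2=1,\qquad \int\psi_\ell\psi_\ell'=0,\qquad \int(\psi_\ell')^2=\frac{\pi^2}{4\ell^2}. \tag{29}$$

Draw all coordinates of the $u_j$ independently with density $\psi_{1/\sqrt n}^2$. Over a sufficiently long finite horizon, draw the numbers $\log\omega(p^{(k)})$ independently with density $\psi_{0.4}^2$.

Fix an interval and write $u=u_j$. Condition on the random seed of the algorithm and on all variables belonging to the other intervals. At the $i$th visit, the observation is equivalent to

$$\xi_i=\log\omega_i+\log\|U_i-u\|^2,$$

where $U_i$ is a function of $\xi_1,\dots,\xi_{i-1}$. By induction, $U_i\ne u$ almost surely, and $(u,\xi_1,\dots,\xi_i)$ has density $\Psi_i^2$. Here $\Psi_0^2$ is the density of $u$, and

$$\Psi_i=\Psi_{i-1}\,\psi_{0.4}\bigl(\xi_i-\log\|U_i-u\|^2\bigr).$$

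For fixed observations, $\Psi_i$ is Lipschitz and compactly supported in $u$. Put $F_i=\int\|\nabla_u\Psi_i\|^2$, with integration over all variables. By (29), $F_0=\pi^2n^2/4$. When we differentiate $\Psi_i$ and integrate over $\xi_i$, the cross term vanishes by (29), leaving

$$F_i=F_{i-1}+\frac{\pi^2}{0.16}\,\mathbb E\|U_i-u\|^{-2}. \tag{30}$$

Hardy's inequality states that, for $n\ge3$, $\varphi\in H^1(\mathbb R^n)$, and any point $U$,

$$\int\frac{\varphi(u)^2}{\|u-U\|^2}\,du\le\frac4{(n-2)^2}\int\|\nabla\varphi\|^2du.$$

Apply it to $\Psi_{i-1}$ for each fixed history. Since $n-2\ge n/3$,

$$\mathbb E\|U_i-u\|^{-2}\le36F_{i-1}/n^2. \tag{31}$$

Thus $F_i\le(1+2221/n^2)F_{i-1}$, and Markov's inequality gives

$$\Pr\{\|U_i-u\|\le\varepsilon\}\le89\,\varepsilon^2e^{2221(i-1)/n^2}.$$

If $i-1\le n^2\log(1/\varepsilon)/2221$, this is at most $89\varepsilon<1/2$. Summing over these visits and over the intervals proves the bound on average over the systems, and hence for one of them.

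*Part b).* Let $T$ be the largest integer below $e^{n/18}/2$. Simulate the algorithm for $T$ visits per interval, answering as if $J=51+\|U\|^2$.

For a uniform unit vector $u$ and any fixed $U$, the spherical cap bound [16] gives

$$\Pr\{|U^Tu|>\|U\|/3\}\le2e^{-n/18}.$$

So there is a unit vector $u_j$ with $|U^Tu_j|\le\|U\|/3$ for all $T$ inputs applied in the $j$th interval. For these inputs,

$$\frac23\le\frac{\|U-u_j\|^2}{1+\|U\|^2}\le\frac43.$$

At the corresponding parameters, set $\omega$ equal to the reciprocal of this ratio. The system (28) then reproduces all the answers, and all $NT$ inputs are failures.

*Part c).* Take $J=50+\omega(p)+\|U-u_j\|^2$, where now the values of $\omega$ themselves have density $\psi_{0.4}^2$. Repeat part a) with $\xi_i=\omega_i+\|U_i-u\|^2$. Since $\|U_i-u\|\le8$, (30) is replaced by

$$F_i\le F_{i-1}+64\pi^2/0.16\le F_{i-1}+4000.$$

By (31), the probability of success at visit $i$ is at most $89\varepsilon^2+144000\,\varepsilon^2(i-1)/n^2$. This is below $1/2$ when $i-1\le2\cdot10^{-6}n^2/\varepsilon^2$. Summation proves the claim.

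*Part d).* Let $e_1$ be the first coordinate vector, and consider

$$J_\pm=50+\|U\|^2\pm\zeta_0\sin\bigl(e_1^TU/\sqrt{\zeta_0}\bigr).$$

Both Hessians lie between $I$ and $3I$, both systems are admissible, and their optimal values agree by symmetry. Their minimizers are $\mp c_*\sqrt{\zeta_0}\,e_1$, where $2c_*=\cos c_*$ and so $c_*>0.45$. These points are more than $2\varepsilon$ apart.

Since $f_\pm\ge7$, we have $|f_+-f_-|\le\zeta_0/7$. The noise can thus make both systems return $(f_++f_-)/2$. The two runs then coincide, and every input is a failure for at least one system. □

## VII. Conclusions

For a nondegenerate optimum, on-line parametric NLS optimization does not require persistent excitation. With a rough nominal input and series models of the optimal input and value, the expected number of failures is of order $n^2N$ times a logarithm, at any accuracy above the floor. For fixed conditioning and small $\varepsilon$, this is the best possible worst-case order. Under the compactness and uniqueness conditions of Theorem 2, the expansions of [1] suffice and no initial approximation is needed.

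The numerical constants were chosen to shorten the proofs and are not tuning recommendations. We have not shown that the powers of $\kappa$, the factor $n$ in the floor, or the dependence on $m$ in Theorem 2 are optimal.

## Appendix

*Proof of Lemma 1:* Put $\Gamma=\alpha as/\sqrt n=Ls^2/(64\kappa^2\sqrt n)$. The condition on $s$ implies

$$\delta_U\le a,\qquad 2\zeta_0\sqrt L\,s\le\Gamma/32,\qquad \zeta_0(2\bar y+\zeta_0)\le\Gamma/64.$$

For $\|U-v\|\le a$, the vectors $U-U_*$ and $v-u$ differ by at most $2a$. Hence $d=\|U-U_*\|$ satisfies $|d/s-t|\le1/32$. By (3),

$$|\hat J-J(U)|\le\zeta_0(2\|f(U)\|+\zeta_0)\le\nu:=\Gamma(t+1)/32. \tag{32}$$

Also $J(U)-J_*\le Ld^2/2\le Ls^2(t^2+2^{-10})$ and $\nu\le Ls^2(t+1)/2048$. These estimates prove (6).

*Signal before clipping.* On the same ball, (3) gives

$$\nabla J(U)^T(v-u)\ge\alpha d^2-2Lad=\alpha s^2\Bigl[\Bigl(\frac ds-\frac1{64}\Bigr)^2-2^{-12}\Bigr]\ge\alpha s^2\Bigl[t^2-\frac{3t}{32}-2^{-12}\Bigr].$$

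By the divergence theorem, $\mathbb E[J(v+ax)x]$ is $a/n$ times the average of $\nabla J$ over the ball. Moreover,

$$\mathbb Ey=0,\qquad \mathbb Ey^2=t^2/n,\qquad \mathbb Ey^4\le3t^4/n^2.$$

The baseline thus contributes nothing to $\mathbb E[zy]$, and the noise contributes at most $\nu t/\sqrt n$ in absolute value. Therefore

$$\mathbb E[zy]\ge\frac\Gamma{\sqrt n}\Bigl[t^2-\frac{3t}{32}-2^{-12}-\frac{t^2+t}{32}\Bigr]. \tag{33}$$

*Effect of clipping.* By the Poincaré inequality, an $\ell$-Lipschitz function on the unit sphere has variance at most $\ell^2/(n-1)$ for $n\ge2$. For $n=1$, its variance is at most $\ell^2$. The bound $2\ell^2/n$ therefore holds in all dimensions.

The function $x\mapsto J(v+ax)$ has Lipschitz constant at most $aLs(t+1)$. With (32), the standard deviation $\sigma$ of $z$ satisfies

$$\sigma\le\sqrt2\,\kappa\Gamma(t+1)+\nu\le\tfrac32\kappa\Gamma(t+1).$$

Let $o=z-\tau\chi$. This is a 1-Lipschitz function of $z$, so $\operatorname{Var}o\le\sigma^2$. It vanishes unless there is an alarm; let $A$ be the alarm indicator.

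If $q\le1/2$, then $(\mathbb Eo)^2\le q\,\mathbb Eo^2$ gives $\mathbb Eo^2\le2\sigma^2$. Two applications of the Cauchy–Schwarz inequality yield

$$|\mathbb E[oy]|\le\sqrt2\,\sigma\,(\mathbb E[Ay^2])^{1/2}\le\sqrt2\,\sigma(3q)^{1/4}t/\sqrt n\le2\sigma q^{1/4}t/\sqrt n.$$

If $q>1/2$, the same final bound follows from $|\mathbb E[oy]|=|\operatorname{Cov}(o,y)|\le\sigma t/\sqrt n$. In both cases,

$$|\mathbb E[oy]|\le\frac\Gamma{\sqrt n}\,3\kappa q^{1/4}(t^2+t).$$

Use $\xi\le1/16+432\xi^4$ with $\xi=3\kappa q^{1/4}$, and $t^2+t\le\frac32(t^2+1)$. Since $432\cdot81\cdot\frac32<2^{16}$,

$$|\mathbb E[oy]|\le\frac\Gamma{\sqrt n}\Bigl[\frac{t^2+t}{16}+2^{16}\kappa^4q(t^2+1)\Bigr]. \tag{34}$$

Subtract (34) from (33). The terms in brackets that do not contain $q$ add up to

$$\frac{29t^2-6t}{32}-2^{-12}\ge\frac{t^2}2-\frac1{32}.$$

Finally, $\Gamma/(\tau\sqrt n)=2^{-14}/(n\kappa^2)$, which proves (7). □

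## References

[1] D. Gorinevsky, "An approach to parametric nonlinear least square optimization and application to task-level learning control," *IEEE Trans. Automat. Contr.*, vol. 42, no. 7, pp. 912–927, 1997.

[2] A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov, "A conversion theorem and minimax optimality for continuum contextual bandits," arXiv:2406.05714.

[3] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff, "Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret," arXiv:2611.33531, 2026.

[4] J. Zhan, Y. Xin, K. Jin, and Z. Zhang, "A regularized online Newton method for stochastic convex bandits with linear vanishing noise," arXiv:2501.11127, 2025.

[5] K. Eldowa and P. Gaillard, "Contextual non-convex bandit optimization with two-point feedback," arXiv:2611.18965, 2026.

[6] R. Paes Leme, C. Podimata, and J. Schneider, "Density-based algorithms for corruption-robust contextual search and convex optimization," arXiv:2206.07528; extended abstract in *Proc. COLT*, 2022.

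[7] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," in *Proc. ICML*, 2020.

[8] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *Proc. ICML*, 2020.

[9] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. SODA*, 2005, pp. 385–394.

[10] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, pp. 169–192, 2007.

[11] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo, "Online Newton method for bandit convex optimisation," in *Proc. COLT*, 2024.

[12] A. Abdolmaleki, B. Price, N. Lau, L. P. Reis, and G. Neumann, "Contextual covariance matrix adaptation evolutionary strategies," in *Proc. IJCAI*, 2017.

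[13] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inform. Comput.*, vol. 108, pp. 212–261, 1994.

[14] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *Proc. COLT*, 2013.

[15] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, pp. 307–358, 2007.

[16] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997, pp. 1–58.
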